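# Nonparametric Convex Models for Sliced Wasserstein Regression Consist of Nested Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression for univariate distributions rests on the fact that an average of quantile functions is a quantile function. Sliced Wasserstein regression carries this idea to multivariate distributions, and its theory assumes a model that is convex under slice-wise averaging of quantiles. It has not been known what such models look like. We determine the structure of every convex model of compactly supported distributions that is nonparametric in each slice, in a stable sense and in every dimension $p\ge2$. Each member is described by nested ellipsoids $E(w)$, $0<w\le1$, such that the projection of $E(w)$ on any line has probability exactly $w$. The shapes of the ellipsoids are common to the whole model, and only their centers and sizes vary. Conversely, nested ellipsoids generate infinite-dimensional convex models that contain skewed and non-elliptical densities. In these models slice-wise regression needs no regularized inverse and estimates the regression density at the root-$n$ rate in the sup norm. The proof represents an arbitrary convex model by commuting linear pencils of self-adjoint operators.

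## 1 Introduction

When the responses in a regression problem are distributions on the line, Fréchet regression in the Wasserstein metric reduces to weighted averaging of quantile functions (Petersen and Müller, 2019). Chen, Zhou and Müller (2023) extend this to distributions on $\mathbb R^p$ by recording the quantile function of every one-dimensional projection. Their slice-averaged (SAW) regression minimizes a weighted sliced Wasserstein criterion over distributions. Their slice-wise (SWW) regression fits each projection separately and then applies a regularized inverse Radon transform.

The convergence theory for SAW assumes that the sliced quantile functions of the model form a closed convex set. The theory for SWW assumes that the slice-wise target comes from a distribution. Both lead to one question: which families of multivariate distributions can be averaged slice by slice? Geometrically, these are the geodesically convex subsets of sliced Wasserstein space.

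Earlier results are mostly negative. Bonneel et al. (2015) introduced slice-wise barycenters and noted that they respect translations and dilations but need not be Radon transforms. Kitagawa and Takatsu (2023) and Park and Slepčev (2023) showed by counterexamples that sliced Wasserstein space is not geodesic. Díaz Martín and Murphy (2026) showed that sliced barycenters of Gaussians are Gaussian, although these barycenters generally differ from the slice-wise averages. We know of no structural description of the convex subsets.

We give one for models that leave every projection unrestricted, which is the setting that a nonparametric fit in each slice is meant for. Theorem 3.1 shows that such a model must consist of distributions built from nested ellipsoids. No smoothness, symmetry or existence of densities is assumed. Theorem 4.1 shows that these models exist, and so provides new infinite-dimensional families of sliced Wasserstein geodesics.

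Several ideas in the proof come from elsewhere. The operator representation adapts the model for $\Gamma$-isometries of Agler and Young (2003). A finite-dimensional relative of our rigidity statement is the result of Owusu, Wagh and Yuzbashyan (2009) that maximal commuting families of Hermitian pencils of size at least three have level crossings. A theorem of Hoffman and Wermer (1962) lets us separate the quantile levels. The last step follows the moment argument by which Boman (2021) showed that a Radon transform can be supported on the tangent planes of a convex body only if the body is an ellipsoid. For $p\le3$, the contribution of a single ellipsoid is the Wigner distribution of a two-level quantum system (Schwonnek and Werner, 2020).

Section 2 treats arbitrary convex models and Section 3 contains the classification. Existence and convergence results are in Section 4, followed by a discussion in Section 5. All proofs are in the Appendix.

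## 2 Convex Models in the Quantile Slicing Space

### 2.1 Preliminaries

Let $p\ge2$, and let $\Theta$ be the unit sphere of $\mathbb R^p$ with its uniform probability measure $d\theta$. A *model* $\mathscr M$ is a nonempty set of distributions on $\mathbb R^p$. Throughout we assume

**(D1)** Each distribution has compact connected support and gives no mass to any hyperplane.

For $Z\sim\mu$ and $\theta\ne0$, let $Q_\mu(\theta,\cdot)$ be the quantile function of $\langle Z,\theta\rangle$ on $[0,1]$. By (D1), $Q_\mu(\theta,s)$ is jointly continuous and strictly increasing in $s$. The sliced Wasserstein distance is given by
$$d_{SW}^2(\mu,\nu)=\int_\Theta\int_0^1(Q_\mu-Q_\nu)^2\,ds\,d\theta .$$
We call $\mathscr M$ *convex* if it satisfies

**(A1)** The set $\{Q_\mu:\mu\in\mathscr M\}$ is convex.

This is Assumption (A1) of Chen, Zhou and Müller for the Radon transform, without closedness. Since $d_{SW}$ is a Hilbert distance between quantile functions, it says that any two members are joined by a geodesic inside $\mathscr M$.

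Let $\mathcal V$ be the closed real linear span, in the sup norm on $\Theta\times[0,1]$, of the functions $Q_\mu$, $\mu\in\mathscr M$, and the linear functions $\langle a,\theta\rangle$, $a\in\mathbb R^p$. We extend each $V\in\mathcal V$ to be positively homogeneous of degree one in $\theta$. Then
$$V(-\theta,1-s)=-V(\theta,s).\tag{1}$$

### 2.2 Consequences of Convexity

**Proposition 2.1.** *Assume (D1) and (A1). If $\mu,\nu\in\mathscr M$ have coordinate marginals $\mu_j,\nu_j$, and $d_W$ is the univariate $L^2$-Wasserstein distance, then*
$$d_{SW}^2(\mu,\nu)=\frac1p\sum_{j=1}^pd_W^2(\mu_j,\nu_j).$$

Thus a member of a convex model is determined by its marginals. In particular, (A1) fails for any class that contains all small smooth perturbations of a positive density. The next result is our main tool.

**Theorem 2.1** (Operator representation). *Assume (D1) and (A1), and let $P\subset\mathbb R^p$ be a two-dimensional subspace. There are a Hilbert space $\mathcal K$ and unital isometric $*$-representations $\Pi_\theta$ of $C([0,1];\mathbb C)$ on $\mathcal K$, $\theta\in P\setminus\{0\}$, such that for every $V\in\mathcal V$ the operator*
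$$T_V(\theta)=\Pi_\theta\big(V(\theta,\cdot)\big)$$
*depends linearly on $\theta$.*

Quantile functions are nonlinear in the direction. The theorem makes all of them linear at once, at the price that operators for different directions need not commute. One consequence is that two marginals can never be modeled separately, as they are in copula models.

**Corollary 2.1.** *Assume (D1) and (A1), and let $\eta,\eta'$ be linearly independent. The functions $V(\eta',\cdot)$ with $V\in\mathcal V$ and $V(\eta,\cdot)=0$ do not separate the points of $[0,1]$.*

## 3 Classification of Nonparametric Convex Models

### 3.1 Nonparametric Models and Ellipsoidal Families

We call a model *nonparametric in each slice* if

**(N1)** There is a constant $K\ge1$ such that for all $\theta\in\Theta$ and all real $v\in C[0,1]$, some $V\in\mathcal V$ satisfies $V(\theta,\cdot)=v$ and $\|V\|_\infty\le K\|v\|_\infty$.

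In words, any one slice can be perturbed in any way, and the other slices then move by a comparable amount. For example, consider a model that is closed under small smooth warpings $z\mapsto z+t\,h(\langle z,\theta\rangle)\theta$. Such a warping adds $t\,h(Q_\mu(\theta,\cdot))$ to slice $\theta$ and moves every slice by at most $|t|\,\|h\|_\infty$. Hence (N1) holds, by Lemma A.2.

A *frame* $(A,\beta)$ consists of a continuous map $A$ from $(0,1]$ to the positive definite $p\times p$ matrices and a measurable map $\beta:(0,1]\to\mathbb R^p$, such that
$$|\langle\beta(w),\theta\rangle|\le|\theta|_w:=\big(\theta^\intercal A(w)\theta\big)^{1/2}\quad\text{for all }\theta,w .$$
It determines the quantile levels
$$S(\theta,w)=\frac{1+w}2-\frac12\int_{|w|}^1\frac{\langle\beta(u),\theta\rangle}{|\theta|_u}\,du,\qquad -1\le w\le1.\tag{2}$$
The *ellipsoidal family* $\mathscr E(A,\beta)$ is the set of distributions $\mu$ for which there are centers $c_\mu(w)\in\mathbb R^p$ and radii $r_\mu(w)>0$ with
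$$Q_\mu\big(\theta,S(\theta,\pm w)\big)=\langle c_\mu(w),\theta\rangle\pm r_\mu(w)|\theta|_w,\qquad\theta\in\Theta,\ 0<w\le1.\tag{3}$$

The two values in (3) are the endpoints of the projection of the ellipsoid
$$E_\mu(w)=\{c_\mu(w)+r_\mu(w)A(w)^{1/2}z:|z|\le1\}.$$
These ellipsoids increase with $w$, and $E_\mu(1)$ is the convex hull of the support. Since $S(\theta,w)-S(\theta,-w)=w$, every slab between parallel tangent planes of $E_\mu(w)$ has probability $w$. The function $\beta$ governs how the remaining probability is split between the two sides. When $\beta=0$, $E_\mu(w)$ is the Tukey depth region of level $(1-w)/2$.

### 3.2 The Classification Theorem

**Theorem 3.1.** *Let $p\ge2$ and assume (D1), (A1) and (N1). Then there is a frame $(A,\beta)$ such that $\mathscr M\subset\mathscr E(A,\beta)$.*

The frame is the same for all members, so slice-wise averaging amounts to averaging the curves $c_\mu$ and $r_\mu$. A predictor can change location, scale, skewness and tail weight, but it cannot change the shape of any $E_\mu(w)$. Taking $w=1$ shows that a common convex support must be an ellipsoid. No nonparametric convex model has a rectangle as its common support.

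One cannot replace (N1) by the qualitative requirement that every slice be dense in $L^2$.

**Proposition 3.1.** *For $p=2$ there is a convex model of positive densities on the unit disc that lies in no ellipsoidal family, although $\{V(\theta,\cdot):V\in\mathcal V\}$ is dense in $L^2[0,1]$ for every $\theta\in\Theta$.*

## 4 Existence and Asymptotic Convergence

Call $\mu_0\in\mathscr E(A,\beta)$, with parameters $(c_0,r_0)$, *regular* if the following hold.

**(R1)** It has a density $f_0$ that is bounded away from zero and infinity on $E_{\mu_0}(1)$.

**(R2)** On $(-1,1)$, the functions $A,c_0$ extend to smooth even functions and $\beta,r_0$ extend to smooth odd functions. The matrix $A(0)$ is positive definite, and $\langle c_0(w),\theta\rangle+r_0(w)|\theta|_w$ has a positive derivative in $w$ for every $\theta\in\Theta$.

A *perturbation* of any of these four functions is a smooth function of the same parity with compact support in $(-1,1)$. For a continuous $\epsilon:(-1,1)\to(0,\infty)$, it is *$\epsilon$-small* if its derivatives of orders $0,\dots,p+2$ are bounded pointwise by $\epsilon$.

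**Theorem 4.1** (Existence).

*(a) Let $\mu_0\in\mathscr E(A,\beta)$ be regular. There is an $\epsilon$ such that adding any $\epsilon$-small perturbation to $(c_0,r_0)$ gives a member of $\mathscr E(A,\beta)$ with density between $f_0/2$ and $3f_0/2$. These distributions form a model satisfying (D1), (A1) and (N1).*

*(b) The uniform distribution on the unit ball is a regular member of $\mathscr E(I,0)$. There is an $\epsilon$ such that adding any $\epsilon$-small perturbation to its parameters $(A,\beta,c,r)$ gives a frame and a regular member of the corresponding family.*

In (b) the centers may drift and the axes may rotate with $w$, so the resulting distributions are in general not elliptical.

Now let $(X_i,\mu_i)$, $i=1,\dots,n$, be independent copies of $(X,\mu)$, where $X\in\mathbb R^q$ has a positive definite covariance matrix $\Sigma$. The global Fréchet weights and their sample versions are
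$$s_G(X,x)=1+(X-EX)^\intercal\Sigma^{-1}(x-EX),\qquad s_{iG}(x)=1+(X_i-\bar X)^\intercal\hat\Sigma^{-1}(x-\bar X).$$

**Theorem 4.2** (Regression without regularization). *Fix $x$ and suppose that $E[s_G(X,x)Q_\mu]=Q_{\mu_0}$ for a regular $\mu_0\in\mathscr E(A,\beta)$. Suppose that $\mu\in\mathscr E(A,\beta)$ has parameters $(c_0,r_0)+\zeta$, where $\zeta$ is a random perturbation supported in a fixed interval $[-w_1,w_1]$, $w_1<1$. Assume $E|X|^4+E\|\zeta\|_{H^{p+3}}^4<\infty$, where $H^{p+3}$ is the Sobolev space on $(-1,1)$.*

*Then, with probability tending to one, $n^{-1}\sum_is_{iG}(x)Q_{\mu_i}=Q_{\hat\mu}$ for a distribution $\hat\mu$ with a density $\hat f$. This distribution is both the unregularized SWW estimate and the SAW estimate over all distributions, and*
$$\|\hat f-f_0\|_\infty=O_p(n^{-1/2}).$$

The estimator does not use the frame. For comparison, Corollary 6.1 of Chen, Zhou and Müller gives the rate $n^{-2(k-p)/(7k)}$ for regularized SWW with $k$-smooth densities. The improvement here comes from the model, in which the sample average is exactly a Radon transform.

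## 5 Discussion and Outlook

On the line, a model can be convex and unrestricted at the same time. In higher dimensions every single projection can still be left unrestricted, but then the model is parametrized by $p+1$ functions of one variable. Convexity is therefore a substantive modeling assumption. Ellipsoidal families give it a concrete meaning, and they allow slice-wise regression and principal component analysis to be carried out on centers and radii.

The results have limits. The converse is proved only near regular members, and we do not describe all curves $(c,r)$ that give a nonnegative measure. We also do not classify convex models that violate (N1), such as single geodesics or the translates and dilates of one arbitrary distribution. Section 2 applies to these models, and Proposition 3.1 shows that they can be large. Unbounded supports, and models that are nonparametric in only one direction, remain open.

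## A Auxiliary Lemmas

We write $Q$ for the function $Q_\mu$ of one fixed member of $\mathscr M$. The space of homogeneous polynomials of degree $k$ on $\mathbb R^p$ is $\mathcal P_k$. We write $e(\theta,s)\in\mathcal V^*$ for evaluation at $(\theta,s)$, so that $\|e(\theta,s)\|\le|\theta|$.

We use three published results.

1. *Range and support theorems* (Helgason, 2011, Chapter I, §2). Let $g\in C_c^\infty(\Theta\times\mathbb R)$ satisfy $g(-\theta,-u)=g(\theta,u)$ and $\int u^kg(\cdot,u)\,du\in\mathcal P_k$ for all $k\ge0$. Then $g$ is the Radon transform of a Schwartz function $h$. If $g$ vanishes on all hyperplanes that miss a compact convex set $D$, then $h$ is supported in $D$.
2. *Hoffman and Wermer (1962).* Let $\mathcal B$ be a closed subalgebra of the complex continuous functions on a compact Hausdorff space that contains the constants and separates points. If $\operatorname{Re}\mathcal B$ is uniformly closed, then $\mathcal B$ contains every continuous function.
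3. *Stability of the index* (Kato, 1976, Chapter IV, §5). Along a norm-continuous path of bounded operators between two Banach spaces, each of which is bounded below, the codimension of the range is constant.

**Lemma A.1.** *Under (D1) and (A1), $\int_0^1V_1(\cdot,s)\cdots V_k(\cdot,s)\,ds\in\mathcal P_k$ for all $V_1,\dots,V_k\in\mathcal V$.*

*Proof.* By (A1), the functions $tQ_\mu+\langle a,\theta\rangle$ with $t>0$, $\mu\in\mathscr M$, $a\in\mathbb R^p$ form a convex cone. Each element $V$ of it is the sliced quantile function of a bounded random vector $Y$. Hence $\int V^k\,ds=E\langle Y,\theta\rangle^k\in\mathcal P_k$.

Apply this to $\sum_it_iV_i$ with $t_i>0$ and $V_i$ in the cone, and extract the coefficient of $t_1\cdots t_k$. The general case follows by multilinearity, because $\mathcal P_k$ is closed. ∎

**Lemma A.2.** *Suppose that the conclusion of (N1) holds, with one constant, for every $\theta$ and all $v$ in a dense subspace of $\{v\in C[0,1]:v(0)=v(1)=0\}$. The subspace may depend on $\theta$. Then (N1) holds.*

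*Proof.* A function vanishing at $0$ and $1$ is the sum of a geometrically decreasing series from the dense subspace, and we add the corresponding elements of $\mathcal V$. General endpoint values are matched by a combination of $Q$ and $\langle\theta,\cdot\rangle$. Its coefficients are $O(\|v\|_\infty)$, because $Q(\theta,1)-Q(\theta,0)$ is bounded below on $\Theta$. ∎

The next lemma uses Theorem 2.1, whose proof needs only Lemma A.1.

**Lemma A.3.** *Assume (D1) and (A1). For linearly independent $\theta,\eta$ and $s\in[0,1]$, there are $s'\in[0,1]$ and a probability measure $\kappa$ on $[0,1]$ such that*
$$V(\theta+\eta,s')=V(\theta,s)+\int V(\eta,u)\,\kappa(du)\quad\text{for all }V\in\mathcal V.\tag{4}$$
*In particular, $\|e(\theta+\eta,s')-e(\theta,s)\|\le|\eta|$.*

*Proof.* The pairs $(s',\kappa)$ form a compact space, so it suffices to treat a finite list $\mathbf V=(V_1,\dots,V_n)$. Let $x=\mathbf V(\theta,s)$, let $\Delta$ be the convex hull of $\mathbf V(\eta,[0,1])$, and put
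$$d(t)=\min\big\{|\mathbf V(\theta+t\eta,u)-x-t\delta|^2:u\in[0,1],\ \delta\in\Delta\big\}.$$
Then $d(0)=0$, and we must show that $d(1)=0$.

Fix $t\ge0$, and let the minimum be attained at $y=\mathbf V(\theta+t\eta,u)$ and $\delta$. Write $T_i=T_{V_i}$ in the plane spanned by $\theta,\eta$. The positive operator $\Pi_{\theta+t\eta}(|\mathbf V(\theta+t\eta,\cdot)-y|^2)$ has $0$ in its spectrum. So there are unit vectors $\xi_m$ with $(T_i(\theta+t\eta)-y_i)\xi_m\to0$ for every $i$.

The vectors $(\langle T_i(\eta)\xi_m,\xi_m\rangle)_i$ are averages of $\mathbf V(\eta,\cdot)$. Along a subsequence they converge to some $b\in\Delta$. For $h>0$ we have $t\delta+hb\in(t+h)\Delta$. With $y'=y-x-t\delta$, positivity of $\Pi_{\theta+(t+h)\eta}$ and linearity of $T_i$ give
$$\begin{aligned}d(t+h)&\le\liminf_m\sum_i\big\|\big(T_i(\theta+(t+h)\eta)-x_i-t\delta_i-hb_i\big)\xi_m\big\|^2\\&=\liminf_m\sum_i\big\|y_i'\xi_m+h(T_i(\eta)-b_i)\xi_m\big\|^2\le d(t)+Ch^2 .\end{aligned}$$
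The cross term vanishes by the choice of $b$, and $C$ does not depend on $t$ or $h$. Taking $N$ steps of size $1/N$ gives $d(1)\le C/N$ for every $N$. ∎

**Lemma A.4.** *Let $\mu_0$ have a density $f_0$ that is supported on a convex body $D$ and bounded away from zero there. Suppose that $Q_{\mu_0}(\theta,S_0(\theta,w))=U_0(\theta,w)$, where:*

- *$U_0,S_0$ are continuous on $\Theta\times[-1,1]$ and smooth for $|w|<1$, with $\partial_wU_0>0$ there;*
- *$S_0(\theta,-1)=0$ and $S_0(\theta,1)=1$;*
- *$U_0$ and $S_0-\frac12$ change sign under $(\theta,w)\mapsto(-\theta,-w)$.*

*Then there is a continuous $\epsilon>0$ on $(-1,1)$ with the following property. Let $(U,S)$ have the same symmetry and differ from $(U_0,S_0)$ by a smooth function supported in $|w|\le w_1$, for some $w_1<1$. Let $j(w)$ be the largest absolute value, over $\theta$, of the $w$-derivatives of this difference of orders $0,\dots,p+2$. If $j\le\epsilon$ and*
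$$\int_{-1}^1U(\cdot,w)^k\,\partial_wS(\cdot,w)\,dw\in\mathcal P_k\quad\text{for all }k\ge0,\tag{5}$$
*then $Q_\mu(\theta,S(\theta,w))=U(\theta,w)$ for a distribution $\mu$ whose density satisfies $|f-f_0|\le f_0/2$ and $\|f-f_0\|_\infty\le C(w_1)\sup j$.*

*Proof.* Take $\epsilon(w)<\min_\theta\partial_wU_0(\theta,w)$. Then $U(\theta,\cdot)$ is increasing and has the same range as $U_0(\theta,\cdot)$. Define $g$ on this range by $g(\theta,U)=\partial_wS/\partial_wU$, and set $g=0$ elsewhere. The corresponding function $g_0$ is the density of the projections of $\mu_0$.

The difference $g-g_0$ is smooth, even and compactly supported, and it vanishes on hyperplanes that miss $D$. By (5) it satisfies the moment conditions. Hence it is the Radon transform of a smooth $h$ supported in $D$, and $\int h=0$. The Fourier slice theorem, $p+1$ integrations by parts and Fourier inversion give
$$\|h\|_\infty\le C(D)\max_{l\le p+1}\|\partial_u^l(g-g_0)\|_\infty .\tag{6}$$

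At $u=U(\theta,w)$ we have
$$\partial_u^l(g-g_0)=\big((\partial_wU)^{-1}\partial_w\big)^{l+1}S(\theta,w)-(\partial_u^lg_0)(\theta,U(\theta,w)).$$
For $l\le p+1$, the right side is a smooth function of $(\theta,w)$ and of the derivatives of $(U-U_0,S-S_0)$ at $(\theta,w)$ up to order $p+2$, as long as these are small. It vanishes when they do.

We can therefore choose $\epsilon$ so that (6) is at most $\frac12\inf_Df_0$, and at most $C(w_1)\sup j$. Then $f=f_0+h$ is a density with projections $g$. Their distribution functions take the value $S(\theta,w)$ at $U(\theta,w)$. ∎

## B Proofs

### B.1 Proof of Proposition 2.1

By Lemma A.1, $\theta\mapsto\int(Q_\mu-Q_\nu)^2ds$ is a quadratic form. Its average over $\Theta$ is its trace divided by $p$. ∎

### B.2 Proof of Theorem 2.1

Identify $P$ with $\mathbb C$ and its unit vectors with $z\in\mathbb T$. Let $\mathcal A_0$ be the complex algebra of functions on $\mathbb T\times[0,1]$ generated by $zV(z,s)$, $V\in\mathcal V$. It contains $1$ and $z^2$, because $\mathcal V$ contains the linear functions. By (1), its elements are invariant under $(z,s)\mapsto(-z,1-s)$. By Lemma A.1,
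$$\int_0^1f(z,s)\,ds\ \text{ is a polynomial in }z^2\text{ for every }f\in\mathcal A_0.\tag{7}$$

Let $\mathcal H$ be the closure of $\mathcal A_0$ in $L^2(\mathbb T\times[0,1])$, with normalized Lebesgue measure, and put $\mathcal K=\mathcal H\ominus z^2\mathcal H$. By (7), $1\in\mathcal K$. Let $F_V$ be the compression to $\mathcal K$ of multiplication by $zV$.

Since $V$ is real, $\langle zV\xi,z^2h\rangle=\langle\xi,zVh\rangle$ for $\xi\in\mathcal K$ and $h\in\mathcal H$. This vanishes for $h\in z^2\mathcal H$, and it equals $\langle F_V^*\xi,h\rangle$ for $h\in\mathcal K$. The decomposition $\mathcal H=\mathcal K\oplus z^2\mathcal K\oplus z^4\mathcal H$ therefore gives
$$zV\xi=F_V\xi+z^2F_V^*\xi.\tag{8}$$
Define $T_V(z)=\bar zF_V+zF_V^*$ for $z\in\mathbb C$. This operator is self-adjoint and real-linear in $z$.

For $\xi,\xi'\in\mathcal K$, consider the function $z\mapsto\int\xi(z,s)\overline{\xi'(z,s)}\,ds$. It is even in $z$. Its Fourier coefficients of nonzero even order vanish, because $\mathcal K\perp z^{2n}\mathcal K$ for $n\ge1$. Hence it equals $\langle\xi,\xi'\rangle$ almost everywhere.

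Choose a countable dense subset of $\mathcal V$. Choose also a countable dense $\mathbb Q[i]$-subspace of $\mathcal K$ that contains $1$ and is invariant under the corresponding $F_V$ and $F_V^*$. For almost every $z\in\mathbb T$, the map $\xi\mapsto\xi(z,\cdot)$ on this subspace extends to a linear isometry $W_z:\mathcal K\to L^2[0,1]$ with $W_z1=1$. By (8) and continuity,
$$W_zT_V(z)=V(z,\cdot)\,W_z\quad\text{for all }V\in\mathcal V.$$
The range of $W_z$ contains all polynomials in the strictly increasing function $Q(z,\cdot)$, so $W_z$ is unitary.

It follows that, for almost every $z$, the operators $T_V(z)$ commute and
$$\big\|R(T_{V_1}(z),\dots,T_{V_n}(z))\big\|=\max_s\big|R(V_1(z,s),\dots,V_n(z,s))\big|$$
for every complex polynomial $R$. Both statements extend to all $z\in\mathbb T$ by continuity. By the Stone–Weierstrass theorem, $V(z,\cdot)\mapsto T_V(z)$ extends to a unital isometric $*$-representation $\Pi_z$. Finally, put $\Pi_{tz}=\Pi_z$ for $t>0$. ∎

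### B.3 Proof of Corollary 2.1

Let $\mathcal C_\theta$ be the range of $\Pi_\theta$. It consists of the continuous functions of $T_Q(\theta)$. If $V(\eta,\cdot)=0$, then $T_V(\eta')=T_V(\eta'+t\eta)$ for all $t$.

Suppose that these $V(\eta',\cdot)$ separate points. Then $\mathcal C_{\eta'}\subset\mathcal C_{\eta'+t\eta}$. So for every $t\ne0$, both $T_Q(\eta')$ and $T_Q(\eta)$ are continuous functions of $T_Q(\eta')+tT_Q(\eta)$. They commute, and $(x,y)\mapsto x+ty$ is injective on their joint spectrum for every $t\neq0$.

Any two points of this spectrum thus share a coordinate, so it lies on a horizontal or vertical line. Then $Q(\eta,\cdot)$ or $Q(\eta',\cdot)$ is constant, contrary to (D1). ∎

### B.4 Proof of Theorem 3.1

Steps 1 and 2 match the quantile levels in different directions, producing closed surfaces that we call leaves. Step 3 shows that all members are homothetic on each leaf. Step 4 shows that the moment identities hold leaf by leaf, and Step 5 solves them.

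**Step 1. Leaves.** By (N1), distinct points $s_1,\dots,s_n$ satisfy
$$\Big\|\sum_ja_je(\theta,s_j)\Big\|\ge\frac1K\sum_j|a_j|,\qquad\theta\in\Theta.\tag{9}$$
In particular, distinct evaluations over the same $\theta$ are at least $2/K$ apart.

Let $\theta,\theta'\in\Theta$ with $|\theta-\theta'|<1/(2K)$. By (9) and Lemma A.3, for each $s$ there is exactly one $s'=\Phi_{\theta'\theta}(s)$ with $\|e(\theta',s')-e(\theta,s)\|<1/K$. It satisfies
$$\|e(\theta',s')-e(\theta,s)\|\le|\theta'-\theta|.\tag{10}$$
The dual norm is weak-$*$ lower semicontinuous, so (10) is a closed condition. Hence $\Phi_{\theta'\theta}(s)$ is jointly continuous.

Uniqueness gives $\Phi_{\theta''\theta'}\Phi_{\theta'\theta}=\Phi_{\theta''\theta}$ whenever the three maps are defined. They are therefore homeomorphisms of $[0,1]$, and they are increasing because $\Phi_{\theta\theta}$ is the identity. Composing them defines a transport along paths in $\Theta$ that is invariant under homotopy with fixed endpoints.

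A *leaf* over a path $\theta(t)$ is a function $s(t)$ obtained by transport. Paths in $\mathbb R^p\setminus\{0\}$ are first normalized. By (1), $1-s(t)$ is then a leaf over $-\theta(t)$.

Let $\theta,\eta$ be linearly independent, and let $s(t)$ be a leaf over $\theta+t\eta$. Apply Lemma A.3 to $\theta+t\eta$, $h\eta$ and $s(t)$, with $h>0$. After normalization, the two evaluations are within $O(h)$ of each other, uniformly in $t$. So $s'=s(t+h)$ for small $h$, and (4) yields
$$V(\eta,\cdot)\ge0\quad\Longrightarrow\quad t\mapsto V(\theta+t\eta,s(t))\text{ is nondecreasing}.\tag{11}$$

Now let $\theta_\phi$, $\phi\in\mathbb R$, run around a great circle at unit speed. Let $s(\phi)$ be a leaf over it, and put $\gamma(\phi)=e(\theta_\phi,s(\phi))$. By (10), $\gamma$ is 1-Lipschitz. Since $\mathcal V$ is separable, we can shift the origin of $\phi$ so that $\phi\mapsto\gamma(\phi)V$ is differentiable at every multiple of $\pi$, for every $V$.

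By (1), $\gamma(n\pi)=(-1)^ne(\theta_0,s_n)$, where $s_{n+1}=\sigma(s_n)$. Here $\sigma$ is transport through half a turn followed by $s\mapsto1-s$. It is a decreasing homeomorphism of $[0,1]$.

Put $G(\phi)=\gamma(\phi)/\sin\phi$ for $\phi\notin\pi\mathbb Z$. On each interval $(n\pi,(n+1)\pi)$, $G$ is evaluation along a leaf over $\theta_{\pi/2}+(\cot\phi)\,\theta_0$. If $V(\theta_0,s_n)=0$, differentiability shows that $G(\phi)V$ extends continuously across $n\pi$. Hence (11) gives, for $\phi<\phi'$,
$$G(\phi)V\ge G(\phi')V\quad\text{if }V(\theta_0,\cdot)\ge0\text{ and }V(\theta_0,s_n)=0\text{ whenever }\phi<n\pi<\phi'.\tag{12}$$

**Step 2. Every leaf closes after one turn.** Suppose that $s_2\ne s_0$. Since $\sigma^2$ is increasing, $s_0$ is not periodic, so the points of $O=\{s_n:n\ge0\}$ are distinct. Let $\mathcal N_0\subset\mathcal V^*$ be the closed span of the $e(\theta_0,s_n)$, $n\ge0$.

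Let $0<\phi<\phi'$ lie outside $\pi\mathbb Z$. By (12), applied to $\pm V$, the functional $G(\phi)-G(\phi')$ vanishes on every $V$ with $V(\theta_0,\cdot)=0$. By (N1) it is therefore of the form $V\mapsto\int V(\theta_0,\cdot)\,d\nu_{\phi,\phi'}$ for a unique signed measure, whose total variation is at most $K\|G(\phi)-G(\phi')\|$.

By (12), this measure is nonnegative outside a finite subset of $O$. So $m(\phi,\phi')=\nu_{\phi,\phi'}([0,1]\setminus O)$ is nonnegative and additive over adjacent intervals. Moreover,
$$m(\pi/2,\pi/2+n\pi)\le2K,\qquad\operatorname{dist}\big(G(\phi)-G(\phi'),\mathcal N_0\big)\le m(\phi,\phi').$$
Thus $G(\phi)$ converges in $\mathcal V^*/\mathcal N_0$ as $\phi\to\infty$. Let $\mathcal N$ be the span of $\mathcal N_0$ and one representative of the limit. Then $\operatorname{dist}(\gamma(\phi),\mathcal N)\to0$. Choose $n_0\ge0$ so that this distance is less than $1/(4K)$ for all $\phi\ge n_0\pi$.

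For $0\le\psi\le\pi$, define
$$J_\psi:\ell^1(\{n\ge n_0\})\to\mathcal V^*,\qquad J_\psi a=\sum_na_n\gamma(\psi+n\pi).$$
Up to sign, the $\gamma(\psi+n\pi)$ are evaluations over $\theta_\psi$ at the transports of the distinct points $s_n$. So (9) gives $\|J_\psi a\|\ge\|a\|_1/K$. Also $\|J_\psi-J_{\psi'}\|\le|\psi-\psi'|$.

Take a partition $0=\psi_0<\dots<\psi_L=\pi$ of mesh at most $1/(4K)$. Replacing each $\gamma(\psi_l+n\pi)$ by a nearby element of $\mathcal N$ gives operators $\tilde J_l$ with values in $\mathcal N$ and $\|\tilde J_l-J_{\psi_l}\|\le1/(4K)$. We can take $\tilde J_0=J_0$ and $\tilde J_L=J_\pi$.

Every operator on the polygonal path through $\tilde J_0,\dots,\tilde J_L$ is bounded below by $1/(2K)$. Hence the ranges of $J_0$ and $J_\pi$ have the same codimension in $\mathcal N$. But the range of $J_0$ has codimension at most $n_0+1$ in $\mathcal N$, and it contains the range of $J_\pi$ with codimension one. This contradiction proves $s_2=s_0$.

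Transport around every great circle is thus trivial. For $p\ge3$ the sphere is simply connected. So for every $p\ge2$, transport does not depend on the path, and the leaves are graphs of continuous functions on $\Theta$.

Fix $\theta_*\in\Theta$ and identify each leaf with its value $s$ at $\theta_*$. The map $(\theta,s)\mapsto(-\theta,1-s)$ acts on the leaves as a decreasing involution $\sigma_*$. Relabel the leaves by $w=s-\sigma_*(s)\in[-1,1]$. We obtain a continuous function $S(\theta,w)$, which is an increasing homeomorphism in $w$, with
$$S(-\theta,-w)=1-S(\theta,w),\qquad S(\theta_*,w)-S(\theta_*,-w)=w.\tag{13}$$
Extend $S$ to be homogeneous of degree zero in $\theta$. Write $V^\circ(\theta,w)=V(\theta,S(\theta,w))$, so that $V^\circ(-\theta,-w)=-V^\circ(\theta,w)$.

**Step 3. Homothety on each leaf.** We claim that for $V\in\mathcal V$ and $0<w\le1$ there are $\lambda_V(w)\in\mathbb R$ and $a_V(w)\in\mathbb R^p$ with
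$$V^\circ(\theta,\pm w)=\lambda_V(w)\,Q^\circ(\theta,\pm w)+\langle a_V(w),\theta\rangle\quad\text{for all }\theta.\tag{14}$$

Restrict leaf $w$ to a great circle, with the origin chosen as in Step 1. The points $s_n$ now alternate between $S(\theta_0,w)$ and $S(\theta_0,-w)$.

Suppose first that $V(\theta_0,\cdot)$ is nonnegative and vanishes at these two points. By (12), $G(\phi)V$ is monotone. It is also periodic, hence constant. So $V^\circ(\theta_\phi,w)$ is a multiple of $\sin\phi$. The sign condition can be dropped: by (N1), write $V=V'-(V'-V)$ with $V'(\theta_0,\cdot)=|V(\theta_0,\cdot)|$.

For general $V$, subtract a combination $\lambda Q+\alpha\langle\theta_0,\cdot\rangle$ that matches $V$ at the two points. It follows that $V^\circ(\cdot,w)-\lambda Q^\circ(\cdot,w)$ is linear on the plane of the circle. Adding its values at $\theta$ and $-\theta$ gives
$$\lambda=\frac{V^\circ(\theta,w)-V^\circ(\theta,-w)}{Q^\circ(\theta,w)-Q^\circ(\theta,-w)}.\tag{15}$$
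This ratio is constant on every great circle, hence on $\Theta$. A function that is linear on every two-dimensional subspace is linear. This proves (14) for $+w$, and symmetry gives it for $-w$.

**Step 4. Separating the leaves.** We show that for every real $\chi\in C[0,1]$ and every $k\ge0$,
$$I_k(\theta):=\int_{-1}^1\chi(|w|)\,Q^\circ(\theta,w)^k\,S(\theta,dw)\quad\text{belongs to }\mathcal P_k.\tag{16}$$
Fix a plane, write $z=e^{i\phi}$ for $\theta_\phi$, and let $\mathcal A$ be the uniform closure of the algebra $\mathcal A_0$ of Section B.2. We use the coordinates $(z,w)$.

Consider the bounded operator $C([0,2\pi];\mathcal V)\to C([0,2\pi]\times[-1,1])$ that sends a family $(V_\psi)$ to the function $V_\psi^\circ(\theta_\psi,w)$. By (N1) and a partition of unity in $\psi$, each $h$ in the target is within $\|h\|/2$ of the image of a family of norm at most $K\|h\|$. Iteration shows that the operator is onto. So there is a continuous family with $V_\psi^\circ(\theta_\psi,w)=\chi(|w|)$.

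By (15), $\lambda_{V_\psi}=0$. By (14), and by continuity at $w=0$,
$$V_\psi^\circ(\theta_\phi,w)=\chi(|w|)\cos(\phi-\psi)+\chi_\psi(|w|)\sin(\phi-\psi),$$
where $\chi_\psi\in C[0,1]$ is real and depends continuously on $\psi$. Put $\omega=z^2e^{-2i\psi}$. For $0<t<1$, the function $1-t\omega$ is invertible in $\mathcal A$, so
$$\frac{2e^{-i\psi}zV_\psi^\circ}{1-t\omega}=\chi\,\frac{1+\omega}{1-t\omega}+i\chi_\psi\,\frac{1-\omega}{1-t\omega}\in\mathcal A .$$

Average over $\psi\in[0,2\pi]$. The factor multiplying $\chi$ has average $1$. The factor multiplying $i\chi_\psi$ is bounded by $2$, and as $t\uparrow1$ it tends to $1$ in $L^1(d\psi)$, uniformly in $z$. Therefore
$$\chi(|w|)+\frac i{2\pi}\int_0^{2\pi}\chi_\psi(|w|)\,d\psi\in\mathcal A .$$

Let $\mathcal B$ be the set of $b\in C([0,1];\mathbb C)$ with $b(|w|)\in\mathcal A$. It is a closed unital algebra, and we have shown that every real continuous function is the real part of an element of $\mathcal B$. By the Hoffman–Wermer theorem, $\chi(|w|)$ itself lies in $\mathcal A$.

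Apply (7) to approximants of $\chi(|w|)(zQ)^k\in\mathcal A$. This shows that $z^kI_k(z)$ is a uniform limit of polynomials in $z^2$. Since $I_k$ is real, its frequencies lie in $\{-k,-k+2,\dots,k\}$.

So $I_k$ is a homogeneous polynomial of degree $k$ on every two-dimensional subspace. It is then a polynomial of degree at most $k$ on every affine line, and Lagrange interpolation in each coordinate proves (16).

**Step 5. The leaves are ellipsoids.** By (16) with $k=0$, the image of $S(\theta,dw)$ under $w\mapsto|w|$ does not depend on $\theta$. By (13) it is Lebesgue measure on $[0,1]$. So $S(\theta,dw)$ has a density, equal to some $\rho(\theta,w)\in[0,1]$ at $w>0$ and to $1-\rho(\theta,w)$ at $-w$.

For $w>0$ put $a=Q^\circ(\theta,w)$ and $b=Q^\circ(\theta,-w)$, so that $a>b$. Let $m_k(\theta,w)=\rho a^k+(1-\rho)b^k$. Choose interpolation nodes $\theta_j\in\Theta$ and a Lagrange basis $\ell_j$ for $\mathcal P_k$, and set
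$$P_k(\theta,w)=\sum_j\ell_j(\theta)\,m_k(\theta_j,w).$$
As $\chi$ in (16) is arbitrary, $m_k(\theta,\cdot)=P_k(\theta,\cdot)$ almost everywhere for each $\theta$. Fix a countable dense set $\Theta'\subset\Theta$. For almost every $w$,
$$\rho a^k+(1-\rho)b^k=P_k(\theta,w)\quad\text{for all }k\ge0\text{ and }\theta\in\Theta'.\tag{17}$$

Fix such a $w$. Put $\tilde a=a-P_1$, $\tilde b=b-P_1$ and $L=\tilde a+\tilde b$. The central moments of the two-point law in (17) are polynomials $M_k\in\mathcal P_k$. They satisfy $M_0=1$, $M_1=0$ and
$$M_2=-\tilde a\tilde b,\qquad M_{k+2}=LM_{k+1}+M_2M_k .\tag{18}$$
These identities hold on $\Theta'$, and hence on $\mathbb R^p$ by continuity and homogeneity.

The function $L$ is continuous and odd, so it vanishes somewhere on $\Theta$. At that point $M_2=(a-b)^2/4>0$. Thus $M_2$ is not the zero polynomial.

By (18), $M_{k+2}$ equals $M_2L^k$ plus a combination, with polynomial coefficients, of the $M_2L^j$ with $j<k$. By induction, $M_2L^k$ is a polynomial for every $k$. Since $M_3=M_2L$, this means that $M_2^{k-1}$ divides $M_3^k$ for every $k\ge1$. Unique factorization shows that $M_2$ divides $M_3$. Hence $L$ is a linear form.

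It follows that $a+b=L+2P_1$ is linear and that $(a-b)^2=L^2+4M_2$ is a quadratic form. By continuity in $w$, both statements hold for every $w\in(0,1]$. The form is positive definite because $a>b$. Define
$$\theta^\intercal A(w)\theta=\tfrac14(a-b)^2,\qquad\langle c(w),\theta\rangle=\tfrac12(a+b),\qquad\langle\beta(w),\theta\rangle=-\tfrac12L,$$
with $\beta=0$ on the exceptional null set. Then $A$ is continuous, $\beta$ is measurable, and $Q^\circ(\theta,\pm w)=\langle c(w),\theta\rangle\pm|\theta|_w$.

The identity $\rho\tilde a+(1-\rho)\tilde b=0$ gives
$$\rho(\theta,w)=\frac12\Big(1+\frac{\langle\beta(w),\theta\rangle}{|\theta|_w}\Big),\qquad\theta\in\Theta'.$$
Since $0\le\rho\le1$, the pair $(A,\beta)$ is a frame. Integration gives (2) on $\Theta'$, and continuity gives it on $\Theta$. Finally, (14) with $V=Q_\mu$ gives (3) for every $\mu\in\mathscr M$, with $r_\mu=\lambda_{Q_\mu}>0$ by (15). ∎

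### B.5 Proof of Theorem 4.1

Let $U(\theta,w)=\langle c(w),\theta\rangle+r(w)|\theta|_w$, with $c$ even and $r$ odd, and let $S$ be as in (2). The integral in (5) equals
$$\int_0^1\frac12\sum_\pm\Big(1\pm\frac{\langle\beta(w),\theta\rangle}{|\theta|_w}\Big)\big(\langle c(w),\theta\rangle\pm r(w)|\theta|_w\big)^k\,dw .$$
Only nonnegative even powers of $|\theta|_w$ survive the sum over signs. The integrand thus belongs to $\mathcal P_k$, and it is bounded on $\Theta$ by $\sup|U|^k$. So (5) holds for all parameters for which $U$ is bounded.

For (a), Lemma A.4 gives the distributions, after decreasing $\epsilon$. They satisfy (D1). They satisfy (A1) because (3) is linear in $(c,r)$ and the $\epsilon$-small perturbations form a convex set.

To check (N1), fix $\theta_0\in\Theta$ and $v\in C_c^\infty(-1,1)$. Split $v=v_{\rm e}+v_{\rm o}$ into its even and odd parts, and consider the perturbation
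$$\tilde c=v_{\rm e}\,\theta_0,\qquad\tilde r=v_{\rm o}/|\theta_0|_w .$$
A multiple of it is $\epsilon$-small, so it defines an element $V\in\mathcal V$ with $V(\theta_0,S(\theta_0,w))=v(w)$. We have $\|V\|_\infty\le C\|v\|_\infty$, because $A$ is continuous and positive definite on $[0,1]$. By (R2), $S(\theta_0,\cdot)$ is a homeomorphism, so Lemma A.2 applies.

For (b), the uniform distribution has $c_0=0$, and $r_0(w)$ is the $(1+w)/2$ quantile of one coordinate. This function is smooth and odd on $(-1,1)$, with a positive derivative. Small perturbations preserve the frame conditions and (R2). Lemma A.4 then gives a density satisfying (R1). ∎

### B.6 Proof of Theorem 4.2

The assumptions give $E[s_G(X,x)\zeta]=0$. The average $\hat\zeta=n^{-1}\sum_is_{iG}(x)\zeta_i$ is a function of the sample means of $X$, $XX^\intercal$, $\zeta$ and $X\otimes\zeta$. These variables are square integrable with values in Hilbert spaces. The function is smooth near their expectations and vanishes there. Hence $\|\hat\zeta\|_{H^{p+3}}=O_p(n^{-1/2})$, and Sobolev embedding gives the same bound in $C^{p+2}$.

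The weights average to one, so $\hat Q=n^{-1}\sum_is_{iG}(x)Q_{\mu_i}$ has the form (3) with parameters $(c_0,r_0)+\hat\zeta$. With probability tending to one, $\hat\zeta$ is $\epsilon$-small. Lemma A.4 then gives $\hat Q=Q_{\hat\mu}$ and the bound on $\hat f-f_0$.

Both regression criteria equal the squared $L^2$ distance from $\hat Q$ plus a constant. Both are therefore minimized by $\hat\mu$. ∎

### B.7 Proof of Proposition 3.1

Start from the uniform distribution on the disc, with $U_0=r_0(w)$ and $S_0=(1+w)/2$, and write $z\in\mathbb T$ for $\theta$. Let $\tau$ be smooth on $[0,1]$, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$, and strictly increasing in between. Put $b=e^{2\pi i\tau}$. For a small fixed $\delta>0$, let
$$S=\frac{1+w}2+\delta\operatorname{sgn}(w)\operatorname{Re}\big\{(b(|w|)-1)z^2\big\},\qquad U=r_0(w)+\tilde r(w)+\operatorname{Re}\{a(|w|)z\}.$$
Here $\tilde r$ is an odd perturbation, and $a\in C_c^\infty((0,1);\mathbb C)$ coincides on $[\frac13,\frac23]$ with a polynomial in $b$.

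The density $\partial_wS=\frac12+\delta\operatorname{Re}\{b'(|w|)z^2\}$ is even in $w$. So the integral in (5) is a real trigonometric polynomial of degree at most $k+2$, whose frequencies have the parity of $k$. Its coefficient of $z^{k+2}$ is a multiple of $\int_0^1a^kb'\,dw$, which vanishes by Cauchy's theorem. Thus (5) holds.

By Lemma A.4, the $\epsilon$-small pairs $(\tilde r,a)$ give a convex model of positive densities. Its slices contain all odd perturbations. Real parts of polynomials in $b$ are dense in $L^2[\frac13,\frac23]$, and $a$ is free away from this interval. Hence the slices are dense in $L^2$.

Suppose that the model lies in an ellipsoidal family with level function $S'$. Define a continuous function $w(\theta)$ by $S(\theta,w(\theta))=S'(\theta,\frac12)$. By (3), the functions $\theta\mapsto\tilde r(w(\theta))$ lie in one three-dimensional space, for all odd perturbations $\tilde r$. So $w(\theta)$ is a constant $w$.

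By symmetry, $S(\theta,-w)=S'(\theta,-\frac12)$. Hence $w>0$ and
$$\tfrac12=S(\theta,w)-S(\theta,-w)=w+2\delta\operatorname{Re}\big\{(b(w)-1)z^2\big\}\quad\text{for all }z\in\mathbb T.$$
This forces $w=\frac12$ and $b(\frac12)=1$, which is false because $0<\tau(\frac12)<1$. ∎
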